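# On the Exact Privacy of Linear Refinement and Its Asymptotic Optimality for Two-Way Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy query answers are often refined to agree with linear constraints on the true answers. Ying, Wu and Wang measured the privacy of the result by a level $\rho$ and gave a formula for one class of linear refinements. In this paper, we show that their formula can underestimate $\rho$ by an unbounded factor, and we determine $\rho$ exactly for every linear refinement of Laplace responses. We then ask whether another mechanism can reach the same level with less error. We answer this for $a\times b$ tables ($a\le b$) with known row and column totals, among all mechanisms whose possible outputs are the real tables with those totals. As $a/\max(1,\rho)\to\infty$, least squares refinement of Laplace noise of scale $2a/\rho$ is asymptotically optimal at every database, for every even convex loss that vanishes only at zero and grows at most polynomially. In particular, the optimal mean squared error per cell is $(8+o(1))a^2/\rho^2$. If the support is instead the set of nonnegative tables with the given totals, all at least 2, then $\rho=\Omega(a)$ however much noise is added.

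**Keywords:** differential privacy, linear constraint, refinement, circuit, contingency table.

## 1 Introduction

Differential privacy [2] requires the distribution of a response to be nearly the same on neighbor databases. A user who knows constraints on the true answers can refine the response and gain accuracy [3]. If the constraints do not depend on the database, this is post-processing and costs no privacy. Constraints such as exact totals do depend on the database, and the refined answers may then be much easier to distinguish.

Ying, Wu and Wang [1] introduced $\rho$-differential privacy on refinement to quantify this effect. Their main theorem states a value of $\rho$ for constrained linear refinements of maximal rank. They also showed that least squares has minimum variance among linear unbiased refinements, and they left ordering and range constraints open.

Two questions remain: what is the true value of $\rho$, and how much error does a given $\rho$ force on an arbitrary mechanism? We prove the following.

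- The formula of [1] is not an upper bound in general. Theorem 2 gives the exact level of every linear refinement of Laplace responses, with no rank or consistency assumption.
- For histograms, Theorem 3 gives a lower bound at each individual database. It covers every refinement, linear or not, whose possible values fill the solution set of the constraints.
- For two-way tables with known totals, Theorem 4 shows that no such refinement beats recalibrated least squares, even in the leading constant. This holds as $a/\max(1,\rho)\to\infty$, for the convex losses described above. The proof also shows that the Laplace calibration of Kifer and Machanavajjhala [4] is asymptotically minimax.
- Theorem 5 shows that adding the range constraint $x\ge0$ forces $\rho=\Omega(a)$, for refinements of full support and totals at least 2.

## 2 Differential Privacy Revisited

Two databases $\mathcal D,\mathcal D'$ are neighbors if one is obtained from the other by adding a record. For random vectors $Y,Y'$, let $d_\infty(Y,Y')$ be the least $\theta\in[0,\infty]$ such that, for all Borel sets $\Omega$,

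$$e^{-\theta}\Pr[Y'\in\Omega]\le\Pr[Y\in\Omega]\le e^{\theta}\Pr[Y'\in\Omega].$$

This distance satisfies the triangle inequality. It does not increase when the same map is applied to both arguments, and it is unchanged if the map is injective.

**Definition 1. ($\epsilon$-differential privacy) [2].** A mechanism $\mathcal K$ is $\epsilon$-differentially private if $d_\infty(\mathcal K(\mathcal D),\mathcal K(\mathcal D'))\le\epsilon$ for all neighbors.

**Theorem 1. [2]** *If $Z$ has independent $Lap(\sigma)$ entries, then $d_\infty(Z+v,Z)\le\|v\|_1/\sigma$ for every vector $v$.*

## 3 $\rho$-Differential Privacy on Refinement

In this section, we recall the notion of [1] and give an example on which the formula stated there fails.

### 3.1 Definition

Let $\mu\in\mathbb R^n$ be the true answer on $\mathcal D$, and let $X$ be the response. A *Laplace response* is $X=\mu+Z$ with $Z$ as in Theorem 1. Primes denote the corresponding objects for $\mathcal D'$. For a *histogram*, $\mu$ ranges over the nonnegative integer vectors, and adding a record adds a unit vector $e_i$.

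**Definition 2. (Refinement)** A refinement $\widehat X$ is an estimate of $\mu$ computed, possibly at random, from the response and the background knowledge. It is *unbiased* if $\mathbf E\widehat X=\mu$ for all $\mu$. It is *constrained* if it always satisfies the background knowledge.

Let $\mathcal R$ be the set of possible values of $\widehat X$. A subscript $S\subseteq\{1,\dots,n\}$ denotes restriction to the coordinates in $S$.

**Definition 3. ($\rho$-differential privacy on refinement) [1].** The *level* $\rho(\mathcal D,\mathcal D')$ is the least $\rho$ such that, for every $S$ and every Borel set $\Omega\subseteq\mathcal R_S\cap\mathcal R'_S$,

$$e^{-\rho}\Pr[\widehat X'_S\in\Omega]\le\Pr[\widehat X_S\in\Omega]\le e^{\rho}\Pr[\widehat X'_S\in\Omega].\tag{1}$$

The level of the refinement is the supremum over all neighbors.

A set $S$ with disjoint ranges imposes no condition. This is how the definition is used in Example 1 and Theorem 2 of [1].

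### 3.2 An Illustrating Example

*Example 1.* Take a histogram with two cells and $\sigma=1/\epsilon$. The user knows $k\mu_1-\mu_2=c$, where $k\ge2$, and projects $X$ orthogonally onto this line. Then

$$\widehat X_1=\mu_1+\frac{Z_1+kZ_2}{1+k^2}.$$

For $0<s<(k+1/k)\epsilon$, the expectation $\mathbf E e^{s\widehat X_1}$ is finite. Adding a record to the first cell multiplies it by $e^s$. Hence $\rho\ge(k+1/k)\epsilon$.

Write this refinement as $AX+Dc$. Theorem 2 of [1] asserts the value

$$\epsilon\,\|A^*D(c-c')-(\mu-\mu')\|_1,$$

where $A^*$ is built from a singular value decomposition of $A$. Here $A$ is an orthogonal projector, so $A^*$ is an orthogonal matrix. Also, $D(c-c')=(I-A)(\mu-\mu')$ has Euclidean norm at most 1. The asserted value is therefore at most $(1+\sqrt2)\epsilon$ for every $k$. □

The argument in [1] compares the integrands of two marginal densities. Their domains of integration depend on $c$ and $c'$, and this difference has to be accounted for.

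## 4 Background Knowledge and Refinement Analysis

In this section, we first compute the level of a given refinement and then bound the error of arbitrary refinements. Our running example is an $a\times b$ table, $2\le a\le b$, whose row and column totals are known.

### 4.1 Refinement with Linear Constraint

The background knowledge is $B^T\mu=c$. The $n\times m$ matrix $B$ is public, and $c$ depends on the database. We allow redundant constraints, and we assume that $B$ has no zero row and that $\ker B^T\ne\{0\}$.

**Definition 4. (Linear and Full Refinement)** A refinement is *linear* if $\widehat X=AX+Dc+h$ for fixed $A,D,h$. It is *full* if, on every database, $\mathcal R=\{x:B^Tx=c\}$.

The refinements in Theorem 2 of [1] are both linear and full. So is the *least squares refinement*, the orthogonal projection of $X$ onto the solution set. Lower bounds need a condition such as fullness, because publishing $\mu$ itself satisfies (1) with $\rho=0$. Our proofs use fullness only to determine the sets $\Omega$ on which (1) is imposed.

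**Definition 5. (Basic Vector and Circuit)** A vector in an affine space is *basic* if its support is inclusion-minimal in that space. A *circuit* is a nonzero $g\in\ker B^T$ of inclusion-minimal support, scaled so that some entry equals 1.

Let $y$ be basic in a translate of a subspace $V$. Then

$$\text{no nonzero }v\in V\text{ has support inside that of }y,\tag{2}$$

since subtracting a multiple of $v$ would shrink the support. In particular, there are finitely many basic vectors.

A solution of $B^Ty=B^Te_i$ is basic exactly when its support indexes independent columns of $B^T$. If such a $y$ differs from $e_i$, its support cannot contain $i$, and $e_i-y$ spans the kernel vectors supported on $\operatorname{supp}(y)\cup\{i\}$. Conversely, deleting an element from the support of a circuit leaves an independent set. Thus the basic solutions are

$$e_i\quad\text{and}\quad e_i-g\ \text{ for the circuits }g\text{ with }g_i=1.\tag{3}$$

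For the table, regard rows and columns as vertices. An arc from row $i$ to column $j$ contributes $+1$ to cell $(i,j)$, and the reverse arc contributes $-1$. The circuits are the directed simple cycles of length at least 4. The basic solutions for cell $(i,j)$ are the directed simple paths from row $i$ to column $j$.

### 4.2 A General Result

For $u\in\operatorname{im}A$, put $\|u\|_A=\min\{\|v\|_1:Av=u\}$.

**Theorem 2.** *Suppose that $\mathcal R$ and $\mathcal R'$ are translates of the same subspace. Let $\mathcal Y$ be the set of basic vectors of the affine space $\mathcal R'-\mathcal R$. Then*

$$\rho(\mathcal D,\mathcal D')=\max_{y\in\mathcal Y}d_\infty(\widehat X+y,\widehat X').\tag{4}$$

*For any linear refinement of a Laplace response, put $\delta=A(\mu'-\mu)+D(c'-c)$. Then $\mathcal R'-\mathcal R=\delta+\operatorname{im}A$, and*

$$\rho(\mathcal D,\mathcal D')=\frac1\sigma\max_{y\in\mathcal Y}\|\delta-y\|_A.\tag{5}$$

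*Proof.* Suppose that $\mathcal R_S$ meets $\mathcal R'_S$. Then some vector of $\mathcal R'-\mathcal R$ vanishes on $S$, and hence so does some $y\in\mathcal Y$. We have $\mathcal R'=\mathcal R+y$ and $\mathcal R'_S=\mathcal R_S$. The least constant in (1) for this $S$ is therefore

$$d_\infty\big((\widehat X+y)_S,\widehat X'_S\big)\le d_\infty(\widehat X+y,\widehat X').$$

Conversely, given $y\in\mathcal Y$, let $S$ be the complement of its support. By (2), restriction to $S$ is injective on $\mathcal R'$, which contains both $\widehat X+y$ and $\widehat X'$. Equality then holds above, which proves (4).

In the linear case, $\mathcal R$ is a translate of $\operatorname{im}A$, and $\widehat X'$ is distributed as $\widehat X+\delta$. The term for $y$ in (4) is thus $d_\infty(AZ+u,AZ)$, where $u=\delta-y\in\operatorname{im}A$. If $Av=u$, then $AZ+u=A(Z+v)$. By Theorem 1, the term is at most $\|u\|_A/\sigma$.

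Linear programming duality gives a vector $w$ with $\|A^Tw\|_\infty\le1$ and $w^Tu=\|u\|_A$. For $0<s<1/\sigma$, the expectation $\mathbf E\exp(sw^TAZ)$ is finite. Replacing $AZ$ by $AZ+u$ multiplies it by $\exp(s\|u\|_A)$. So the term is at least $s\|u\|_A$. Letting $s\to1/\sigma$ proves (5). □

Since $\delta$ does not depend on $\sigma$, formula (5) gives the noise scale that is necessary and sufficient for a target level. For a full linear refinement with $c=c'$, we have $\mathcal Y=\{0\}$, and the level is at most $\|\mu'-\mu\|_1/\sigma$.

**Corollary 1.** *For a histogram with Laplace responses of scale $\sigma=1/\epsilon$, every unbiased constrained linear refinement has level*

$$\rho=\epsilon\max_{g\text{ circuit}}\|g\|_A.$$

*For least squares, $\|g\|_2^2/\|g\|_\infty\le\|g\|_A\le\|g\|_1$. In particular, least squares has level exactly $2a\epsilon$ on the $a\times b$ table.*

*Proof.* Unbiasedness gives $A+DB^T=I$. Hence $\delta=\mu'-\mu$, and $A$ fixes $\ker B^T$ pointwise. A constrained refinement has $B^TA=0$, so $\operatorname{im}A=\ker B^T$. Now apply (3) and (5).

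Since $Ag=g$, we have $\|g\|_A\le\|g\|_1$. For least squares $A$ is symmetric, so $Av=g$ implies $\|g\|_2^2=g^Tv\le\|g\|_\infty\|v\|_1$. The two bounds agree when all nonzero entries of $g$ are $\pm1$. The longest cycle in the table has $2a$ arcs. □

The same argument applies to a table with structural zeros. There $\rho/\epsilon$ is the length of the longest cycle in the bipartite graph of permitted cells. Computing the level is therefore NP-hard, since Hamiltonicity of bipartite graphs is NP-complete [15].

### 4.3 The Best Refinement

From now on, the response may have any distribution, and the refinement may be biased, nonlinear and randomized.

**Theorem 3.** *Let a full refinement of a histogram have level at most $\rho$. At every database, for every $i$ and all basic solutions $y,y'$ of $B^Ty=B^Te_i$,*

$$d_\infty(\widehat X+y-y',\widehat X)\le2\rho.\tag{6}$$

*Consequently, $\operatorname{Var}(w^T\widehat X)\ge(w^Tg)^2/(4\sinh^2\rho)$ for every circuit $g$ and every vector $w$.*

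*Proof.* Add a record to cell $i$. By (4), both $\widehat X+y$ and $\widehat X+y'$ are within distance $\rho$ of $\widehat X'$. The triangle inequality gives (6).

By (3), every circuit $g$ is such a difference $y-y'$. The likelihood ratio $\Lambda$ of $\widehat X+g$ with respect to $\widehat X$ has mean 1 and lies in $[e^{-2\rho},e^{2\rho}]$. Hence

$$\operatorname{Var}\Lambda\le(e^{2\rho}-1)(1-e^{-2\rho})=4\sinh^2\rho.$$

If $w^T\widehat X$ has finite variance, then $w^Tg=\operatorname{Cov}(\Lambda,w^T\widehat X)$. The Cauchy–Schwarz inequality completes the proof, as in [14]. □

For the table, one circuit at a time yields only a variance of order $a/\rho^2$ per cell for small $\rho$. Using the paths jointly yields the right order and the right constant.

Fix a loss $\ell:\mathbb R\to[0,\infty)$ that is even, convex, zero only at 0, and of at most polynomial growth. Let $L\sim Lap(1)$ and $\sigma=2a/\rho$. For a random table $\Xi$, define

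$$\operatorname{err}(\Xi)=\frac1{ab}\sum_{i,j}\mathbf E\,\ell(\Xi_{ij}/\sigma).$$

**Theorem 4.** *For every $\zeta>0$ there is $a_0=a_0(\ell,\zeta)$ such that the following hold whenever $\rho>0$ and $b\ge a\ge a_0\max(1,\rho)$.*

1. *The least squares refinement of $Lap(\sigma)$ responses has level exactly $\rho$, and $\operatorname{err}(\widehat X-\mu)\le\mathbf E\ell(L)+\zeta$.*
2. *Every full refinement of level at most $\rho$ has $\operatorname{err}(\widehat X-\mu)\ge\mathbf E\ell(L)-\zeta$ at every database.*

The lower bound rests on the next statement, which is proved in the Appendix.

**Proposition 1.** *Let $a,b,\rho$ be as in Theorem 4. Suppose that $d_\infty(\Xi+y-y',\Xi)\le2\rho$ whenever $y,y'$ are directed simple paths from the same row to the same column. Then $\operatorname{err}(\Xi)\ge\mathbf E\ell(L)-\zeta$.*

*Proof of Theorem 4.* The level in part 1 is given by Corollary 1. The error in cell $(i,j)$, divided by $\sigma$, is

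$$L_{ij}-\bar L_{i\cdot}-\bar L_{\cdot j}+\bar L_{\cdot\cdot},$$

where the $L_{ij}$ are independent copies of $L$ and bars denote averages. All moments of the three averages tend to zero as $a\to\infty$, uniformly in $b\ge a$. By uniform integrability, the expected loss tends to $\mathbf E\ell(L)$. Part 2 follows from (6) and Proposition 1. □

Thus the optimal mean squared error per cell is $(8+o(1))a^2/\rho^2$, and the optimal mean absolute error is $(2+o(1))a/\rho$. Part 2 also holds if $\mathcal R$ consists of all integer tables, of either sign, with the given totals. Indeed, paths are integral, so the derivation of (6) is unchanged.

Kifer and Machanavajjhala [4] protect a table with published totals by comparing it with the tables that differ from it by a cycle. They add Laplace noise of scale $2a/\rho$ to each cell, which has error $\mathbf E\ell(L)$. This is also asymptotically optimal in their setting.

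**Corollary 2.** *Let $a,b,\rho$ be as in Theorem 4. Suppose that $d_\infty(\mathcal K(\mu),\mathcal K(\mu'))\le\rho$ whenever the nonnegative integer tables $\mu,\mu'$ differ by a circuit. Then*

$$\sup_\mu\operatorname{err}(\mathcal K(\mu)-\mu)\ge\mathbf E\ell(L)-\zeta.$$

*Proof.* Assume that the supremum is finite. Draw $\mu$ uniformly from $\{1,\dots,N\}^{a\times b}$, and put $\Xi_N=\mathcal K(\mu)-\mu$. For a circuit $g$, the laws of $\mu-g$ and $\mu$ differ by $O(1/N)$ in total variation. So for bounded continuous $\psi\ge0$,

$$\mathbf E\psi(\Xi_N+g)\le e^\rho\,\mathbf E\psi\big(\mathcal K(\mu-g)-(\mu-g)\big)\le e^\rho\,\mathbf E\psi(\Xi_N)+O(1/N).$$

The laws of $\Xi_N$ are tight. A subsequential weak limit $\Xi$ has error at most the supremum. Using both $g$ and $-g$, it satisfies $d_\infty(\Xi+g,\Xi)\le\rho$ for every circuit. By (3), $y-y'$ is a sum of at most two circuits, so Proposition 1 applies. □

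### 4.4 Refinement with Range Constraint

Without sign constraints, any positive level can be reached by adding enough noise. This fails once the user also enforces nonnegativity.

**Theorem 5.** *Let $b\ge a\ge6$. On each database, let $\mathcal R$ be the set of nonnegative real tables with the true totals, or on each database the set of such integer tables. Suppose that all totals of $\mathcal D$ are at least 2, and that every nonempty relatively open subset of $\mathcal R$ has positive probability under $\mathcal D$. Then some neighbor $\mathcal D'$ has*

$$\rho(\mathcal D,\mathcal D')\ge\frac{\ln2}{2}\big(\lfloor a/2\rfloor-2\big).$$

*Proof.* Put $k=\lfloor a/2\rfloor$. Number the $k$ smallest rows and the $k$ smallest columns $1,\dots,k$. There is an integer table $x\in\mathcal R$ whose leading $k\times k$ block is $2I$. Indeed, the other columns hold at least half of the records, so they can absorb the remainder of the first $k$ rows. The other rows can then be filled in to meet the column totals.

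Let $S$ consist of all cells except those $(i,j)$ with $i\le j\le k$. Suppose that $\tilde x\in\mathcal R$ agrees with $x$ on $S$. Then $\tilde x-x$ has zero totals, so $\sum_{i,j}(j-i)(\tilde x-x)_{ij}=0$. Every term is nonnegative. Hence the off-diagonal differences vanish, and $\tilde x=x$.

By compactness, $x_S$ has a relatively open neighborhood $\Omega\subseteq\mathcal R_S$ whose preimage $E\subseteq\mathcal R$ satisfies $\|\tilde x-x\|_\infty<1/2$ for all $\tilde x\in E$. By assumption, $\Pr[\widehat X\in E]>0$.

Add a record to cell $(1,k)$. Each chain $1=i_0<\dots<i_r=k$ gives a basic solution

$$y=\sum_{s=1}^{r}e_{i_{s-1},i_s}-\sum_{s=1}^{r-1}e_{i_s,i_s}$$

that vanishes on $S$. The $2^{k-2}$ sets $E+y$ are disjoint and lie in $\mathcal R'$, and each restricts to $\Omega$ on $S$.

Apply (1) to the complement of the support of $y$, where restriction is injective on both $\mathcal R$ and $\mathcal R'$. This gives $\Pr[\widehat X'\in E+y]\ge e^{-\rho}\Pr[\widehat X\in E]$. Summing over $y$ and applying (1) to $S$, we obtain

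$$2^{k-2}e^{-\rho}\Pr[\widehat X\in E]\le\Pr[\widehat X'_S\in\Omega]\le e^{\rho}\Pr[\widehat X\in E].$$

Hence $e^{2\rho}\ge2^{k-2}$. □

## 5 Conclusion and Further Discussion

We have replaced the main theorem of [1] by an exact formula for all linear refinements of Laplace responses. For large two-way tables, we have also extended the optimality of least squares from linear unbiased refinements to all full refinements, with the sharp constant.

The closest work to Theorem 2 is by Ren, Wang, Yuan and Shi [5]. They define adjacency on a fixed affine manifold by the same basis exchanges that appear in (3). They give a necessary and sufficient privacy condition for noise that is an injective linear image of a Laplace vector. In Theorem 2, these exchanges are derived from Definition 3, the constraint values change with the database, and the noise map need not be injective. The factor $2a$ already appears as a sensitivity in [4], which also discusses the hardness of computing sensitivities under constraints. What is new in Theorem 4 and Corollary 2 is the matching lower bound. The sizes of circuits are studied in linear programming [9].

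Other work uses different privacy requirements. Gong and Meng [8] stress that imposing confidential invariants is not ordinary post-processing. Gao, Gong and Yu [6] protect the orthogonal projection onto $\ker B^T$ and give a Gaussian mechanism that is optimal up to logarithmic factors. Cho and Awan [7] define adjacency among databases sharing the invariants and find the best $K$-norm mechanism for it.

Several techniques in our proofs are borrowed. The final step of the Appendix is a volume argument in the spirit of Hardt and Talwar [10]. Reduction to additive noise by averaging, as in Corollary 2, is used by Geng and Viswanath [11]. Lemma 1 adapts Alon's random labeling for linear arboricity [12], and Lemma 3 uses the energy increment of regularity lemmas [13].

Our results have limits. Theorem 4 does not cover $\rho$ comparable to $a$, and we do not determine the optimal error for general $B$. The event in Theorem 5 may have very small probability, so that theorem says nothing about approximate privacy. Ordering constraints remain open.

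## A Appendix

We prove Proposition 1. The idea is to cover the tables of small loss by few sets, and to expand each set by a map whose gain in volume exceeds its cost in privacy.

Continuing $\ell$ linearly outside a large interval lowers $\ell$ and changes $\mathbf E\ell(L)$ arbitrarily little. We may therefore assume that $\ell$ is Lipschitz. Define

$$G(\tau)=\mathbf E\ell(\tau L),\qquad H(x)=2/G^{-1}(x).$$

The function $G$ is a convex increasing bijection of $[0,\infty)$. Hence $H$ is convex and strictly decreases to zero on $(0,\infty)$, and $H(G(1))=2$. Throughout, $0<\eta\le1/100$ is a parameter to be fixed later. A *line* is a row or a column.

### A.1 Decomposing a Shift into Paths

A *path system* in a $p\times p$ table is a set of vertex-disjoint directed simple paths. We identify it with its table of signs.

**Lemma 1.** *Fix $M\ge1$, let $p$ be large in terms of $\eta$ and $M$, and let $q\ge\sqrt\eta\,p$ be an integer. Let $k>0$, and let $v^+,v^-$ be nonnegative integer $p\times p$ tables. Suppose that each has entries at most $Mk/p$, line sums at most $k$, and total at least $(1-5\eta)pk$. Then $v^+-v^-$ is a sum of at most $(1+19\sqrt\eta)k$ path systems, each with at most $q$ paths.*

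*Proof.* View $v^+$ as a multiset of arcs from rows to columns, and $v^-$ as a multiset of arcs from columns to rows. Put $r=\lceil1/\eta\rceil$, and give each line an independent uniform label in $\{1,\dots,r\}$.

Consider the sum of $v^+$ or $v^-$ along one line, over the positions with one given label. By Hoeffding's inequality, it exceeds $(1+\eta)k/r$ with probability at most $\exp(-2\eta^2p/(rM)^2)$. There are $4pr$ such sums. So for large $p$, some labeling makes all of them at most $K=\lfloor(1+\eta)k/r\rfloor$.

By König's edge-coloring theorem, the part of $v^\pm$ with a given row label and column label is a sum of $K$ matchings. Number these $1,\dots,K$, and read labels modulo $r+1$. For each residue $z$ and each $j\le K$, form a digraph by taking, for all residues $x$:

- the $j$th matching of $v^+$ from rows labeled $x$ to columns labeled $x+z$;
- the $j$th matching of $v^-$ from columns labeled $x+z$ to rows labeled $x+1$.

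Every arc is used exactly once, and all in-degrees and out-degrees are at most 1. A directed cycle would visit rows of every label, including the unused label 0. So each digraph is a path system.

There are $F=(r+1)K\le(1+\eta)^2k$ systems. A system with $e$ arcs has at most $2p-e$ paths. The total number of paths is therefore at most

$$2pF-2(1-5\eta)pk\le16\eta pk.$$

Splitting the systems into groups of at most $q$ paths leaves at most $F+16\eta pk/q\le(1+19\sqrt\eta)k$ systems. □

### A.2 Expanding One Distribution

A *test pair* consists of two bounded nonnegative $C^1$ functions with bounded derivatives, a nondecreasing $\phi^+$ and a nonincreasing $\phi^-$. We write $\phi=\phi^+-\phi^-$, so $\phi'\ge0$. For a probability measure $\nu$ on $\mathbb R$, put $\ell(\nu)=\int\ell\,d\nu$.

**Lemma 2.** *There is a finite set $\Phi$ of test pairs such that, for every $\nu$ with $\ell(\nu)<\infty$, some pair in $\Phi$ satisfies*

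$$\Big|\int\phi^\pm d\nu-1\Big|<\eta,\qquad\int\phi'\,d\nu>H(\ell(\nu)+\eta)-\eta.\tag{7}$$

*Proof.* First fix $\nu$. Let $\lambda_\pm$ be the supremum of $\int|(\phi^\pm)'|\,d\nu$ over the admissible $\phi^\pm$ with $\int\phi^\pm d\nu=1$. We claim that $\lambda_++\lambda_->H(\ell(\nu)+\eta)$. We may assume that both are finite.

Let $\psi$ be a smooth nondecreasing function that rises from 0 to 1 on $[-\gamma,0]$. The function $T(x)=\int\psi(w-x)\,d\nu(w)$ satisfies $T'\ge-\lambda_+T$. Let $\theta$ be a median of $\nu$, so that $T(\theta)\ge1/2$. Integrating the inequality and letting $\gamma\to0$ gives

$$\nu([\theta+x,\infty))\ge\tfrac12e^{-\lambda_+x}\qquad(x\ge0).$$

Symmetrically, $\nu((-\infty,\theta-x])\ge\frac12e^{-\lambda_-x}$. In particular, $\lambda_\pm>0$. Put

$$\tau=\tfrac12(1/\lambda_++1/\lambda_-)\ge2/(\lambda_++\lambda_-).$$

By the two tail bounds, the quantile function $Q$ of $\nu$ satisfies $Q(1-u)-Q(u)\ge2\tau\ln(1/(2u))$ for almost all $u<1/2$. Since $\ell$ is even and convex,

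$$\ell(\nu)=\int_0^{1/2}\big[\ell(Q(u))+\ell(Q(1-u))\big]du\ge2\int_0^{1/2}\ell\Big(\tau\ln\frac1{2u}\Big)du=G(\tau).$$

Hence $\lambda_++\lambda_-\ge H(\ell(\nu))$, and the claim follows. Thus each $\nu$ has a pair satisfying (7).

Choose $x_0$ with $H(x_0)<\eta$. When $\ell(\nu)>x_0$, the constant pair $(1,1)$ satisfies (7). The set $\{\nu:\ell(\nu)\le x_0\}$ is weakly compact. For a fixed pair, (7) defines an open subset of it, because $\ell(\nu)$ is lower semicontinuous and $H$ is continuous and decreasing. A finite subcover, together with the constant pair, gives $\Phi$. □

### A.3 Balancing Rows and Columns

Let $M\ge1$ bound $\phi^+,\phi^-$ and $\phi'$ for all pairs in $\Phi$. An *$N$-assignment* partitions the rows and the columns of a $p\times p$ table into at most $N$ classes each, and gives each resulting block a pair from $\Phi\cup\{(0,0)\}$. We write $\phi^\pm_{ij}$ for the pair given to cell $(i,j)$. For a table $w$, let $\bar\ell(w)$ be the average of $\ell(w_{ij})$.

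**Lemma 3.** *There is $N$, independent of $p$, such that every real $p\times p$ table $w$ has an $N$-assignment with the following properties.*

(a) *Every line average of $\phi^+_{ij}(w_{ij})$ and of $\phi^-_{ij}(w_{ij})$ is at most $1+2\eta$.*

(b) *Their averages over the table are at least $1-2\eta$.*

(c) *The average of $\phi'_{ij}(w_{ij})$ over the table is at least $H(\bar\ell(w)+\eta)-2\eta$.*

*Proof.* Let $\Gamma_{ij}\in[0,M]^{2|\Phi|}$ list the values at $w_{ij}$ of all functions in the pairs of $\Phi$. For partitions $\mathcal P$ of the rows and $\mathcal Q$ of the columns, let $\Gamma_{\mathcal P,\mathcal Q}$ be the table of block averages. Write $*$ for the partition into singletons, and use the root mean square norm over cells. Put $\gamma^2=\eta^3/(4M)$.

We first find partitions of bounded size with

$$\|\Gamma_{*,\mathcal Q}-\Gamma_{\mathcal P,\mathcal Q}\|\le\gamma,\qquad\|\Gamma_{\mathcal P,*}-\Gamma_{\mathcal P,\mathcal Q}\|\le\gamma.\tag{8}$$

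Start with the trivial partitions, and cut $[0,M]^{2|\Phi|}$ into finitely many cubes of diameter at most $\gamma/2$. If the first inequality fails, refine $\mathcal P$ according to the cubes that contain a row's averages over the classes of $\mathcal Q$. The left side drops to at most $\gamma/2$. By Pythagoras' theorem, $\|\Gamma_{\mathcal P,\mathcal Q}\|^2$ increases by at least $3\gamma^2/4$. If the second inequality fails, refine $\mathcal Q$ in the same way. Since $\|\Gamma_{\mathcal P,\mathcal Q}\|^2\le2|\Phi|M^2$, the process stops after a bounded number of steps, with a bounded number of classes.

Give each block the pair that Lemma 2 provides for the empirical distribution of $w$ on that block. Then (b) holds with $\eta$ in place of $2\eta$. By convexity of $H$, so does (c).

All block averages of $\phi^\pm_{ij}(w_{ij})$ are below $1+\eta$. By (8) and Chebyshev's inequality, for each sign, at most a fraction $\gamma^2/\eta^2$ of the rows violate (a). The same holds for the columns.

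Put the violating rows in one new class and the violating columns in another, and assign $(0,0)$ to all their cells. Now (a) holds. The averages in (b) and (c) fall by at most $4M\gamma^2/\eta^2=\eta$. □

### A.4 Proof of Proposition 1

We may assume that $\zeta<G(1)$. Put

$$q=\lceil\sqrt\eta\,a\rceil,\qquad p=a-q-2,\qquad s=a/\rho=\sigma/2.$$

Both $p$ and $s$ are as large as we wish once $a_0$ is large. It suffices to bound the average loss on each $p\times p$ subtable, since we can then average over subtables. Fix one and call it the *window*.

**Shifts of the window.** Fix a row $i_0$ and a column $j_0$ outside the window. Let $P$ be a path system in the window with at most $q$ paths. Join $i_0$, the paths of $P$, and $j_0$ in sequence, through unused lines outside the window. Each of the at most $q+1$ links needs at most one new row and one new column, so enough lines are available.

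This gives a simple path $y$ from $i_0$ to $j_0$ whose restriction to the window is $P$. Reversing the paths of $P$ gives in the same way a path $y'$ that restricts to $-P$. Thus $y-y'$ restricts to $2P$.

Let $Y$ be the restriction of $\lfloor\Xi/2\rfloor$ to the window, with entrywise rounding, and put $\pi(z)=\Pr[Y=z]$. The hypothesis gives, for all integer tables $z$,

$$\pi(z)\le e^{2\rho}\,\pi(z+P).\tag{9}$$

Let $U$ be independent of $Y$ and uniform on $[0,1)^{p\times p}$, and put $W=(Y+U)/s$. Then $W$ has density $f(w)=s^{p^2}\pi(\lfloor sw\rfloor)$. Each entry of $W$ is within $1/s$ of the corresponding entry of $\Xi/\sigma$.

**Cost of an expansion.** Put $t=\eta/M^2$, and fix an $N$-assignment. Let $E$ be the closed set of tables $w$ that satisfy $\bar\ell(w)\le G(1)-\zeta$ and properties (a)–(c) for this assignment. Define

$$T(w)_{ij}=w_{ij}+t\,\phi_{ij}(w_{ij}).$$

Since $\phi'_{ij}\ge0$, the map $T$ is a diffeomorphism.

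For $w\in E$, put $v^-_{ij}=\lceil st\,\phi^-_{ij}(w_{ij})\rceil+1$, and define the integer table $v^+$ by

$$v^+-v^-=\lfloor sT(w)\rfloor-\lfloor sw\rfloor.$$

Then $0\le v^\pm_{ij}-st\,\phi^\pm_{ij}(w_{ij})\le3$. Take $s\ge3/(\eta t)$. By (a) and (b), Lemma 1 applies with $k=(1+3\eta)stp$ and with $M+1$ in place of $M$.

Apply (9) once for each path system. Since $\rho s=a\le p/(1-2\sqrt\eta)$ for large $a$, there is an absolute constant $C$ with

$$f(w)\le e^{2\rho(1+19\sqrt\eta)k}f(T(w))\le e^{(2+C\sqrt\eta)tp^2}f(T(w)).\tag{10}$$

**Gain in volume.** Let $J$ be the Jacobian determinant of $T$. Using (c), the inequality $\ln(1+x)\ge x-x^2$ for $x\ge0$, and $tM^2=\eta$, we get for $w\in E$

$$\ln J(w)=\sum_{i,j}\ln\big(1+t\phi'_{ij}(w_{ij})\big)\ge tp^2\big[H(G(1)-\zeta+\eta)-3\eta\big].\tag{11}$$

Since $H(G(1)-\zeta)>2$, we can fix $\eta$, depending only on $\ell$ and $\zeta$, so that

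$$\beta=H(G(1)-\zeta+\eta)-3\eta-2-C\sqrt\eta>0.$$

This also fixes $\Phi$, $M$, $N$ and $t$. By (10), (11) and a change of variables,

$$\Pr[W\in E]\le e^{-\beta tp^2}\int_Ef(T(w))J(w)\,dw\le e^{-\beta tp^2}.$$

**Union bound.** There are at most $N^{2p}(|\Phi|+1)^{N^2}$ assignments. By Lemma 3, their sets $E$ cover all $w$ with $\bar\ell(w)\le G(1)-\zeta$. Therefore

$$\Pr\big[\bar\ell(W)\le G(1)-\zeta\big]\le N^{2p}(|\Phi|+1)^{N^2}e^{-\beta tp^2},$$

which tends to zero as $p\to\infty$.

For large $a_0$, we conclude that $\mathbf E\bar\ell(W)\ge G(1)-2\zeta$. Since $\ell$ is Lipschitz and $s\ge a_0$, the expected average loss of $\Xi/\sigma$ on the window is then at least $G(1)-3\zeta$. As $\zeta$ was arbitrary and $G(1)=\mathbf E\ell(L)$, the proposition follows. □
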